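# Line Search Can Cost a Tower of Exponentials in Block-Coordinate Proportional Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a line search can slow down the computation of a Fisher market equilibrium. Block-coordinate proportional response updates one random buyer at a time, and with a fixed stepsize it converges at an $O(1/k)$ rate. Its line search variant lets each buyer tune her own stepsize. This variant never increases the convex objective, and it is faster in experiments. We show that its worst-case iteration complexity is non-elementary. For every choice of the line search parameters, there are linear markets with $O(N)$ buyers and items on which, with high probability, reaching accuracy $N^{-O(N)}$ takes more iterations than a tower of twos of height $N$. We also prove that the conservative form of the method converges almost surely, and that occasional best-response steps restore an $O(1/k)$ rate.

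## 1 Introduction

A market equilibrium (ME) of a Fisher market consists of prices and allocations under which the market clears and every buyer receives a best bundle that she can afford. Such equilibria underlie mechanisms for fair division and models of advertising markets. The instances in these applications are large, so they are often solved by first-order methods that also make sense as market dynamics.

Nan, Gao, and Kroer (2023) introduced one such method, *block-coordinate proportional response* (BCPR). In each iteration a random buyer rescales her bids according to the value per unit of money of each item. They proved an $O(1/k)$ rate for fixed stepsizes. They also proposed a line search variant, BCPR-LS, in which a buyer enlarges her stepsize after each successful step and backtracks when a local smoothness test fails. It was the fastest form of BCPR in their experiments. Their analysis of it leaves an uncontrolled error term, and they list a rate under adaptive stepsizes as future work.

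We ask the opposite question: *how much can the line search cost?* A constant factor seems the natural answer. The objective is convex, every accepted step is a descent step, and the stepsizes stay bounded away from zero. Moreover, when all buyers move together with one shared stepsize, line search loses only a constant factor in the rate (Nan, Gao, and Kroer 2023, Theorem 3). We show that this answer fails for block updates.

**Summary of contribution.** Our main result, Theorem 2, is that BCPR-LS can need a tower of exponentials many iterations, with height linear in the size of the market. The result holds for the algorithm as published, with buyers drawn uniformly at random. Two positive results complement it. Theorem 1 shows that the conservative form of BCPR-LS converges almost surely in every linear market, although Theorem 2 applies to that form as well. Theorem 3 shows that occasional best-response steps remove the slowdown. For $n$ buyers with budgets $1/n$ and $m$ items, the leading term in the resulting iteration count is $\min\{n,m\}/\epsilon$.

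**Preliminaries and notation.** Buyer $i\in[n]$ has a budget $B_i>0$ and a value $v_{ij}\ge0$ for item $j\in[m]$. Every item has unit supply and is valued by some buyer, and every buyer values some item. Bids $b\ge 0$ are *feasible* if $\sum_jb_{ij}=B_i$ and $b_{ij}=0$ whenever $v_{ij}=0$. Initial bids are positive on all valued items. Bids determine prices $p_j=\sum_ib_{ij}$. The ME bids are the feasible minimizers of the convex function
$$\Phi(b)=\sum_jp_j\log p_j-\sum_{i,j}b_{ij}\log v_{ij}$$
(Shmyrev 2009; Birnbaum, Devanur, and Xiao 2011). We write $b^*$ for a minimizer, $\Phi^*$ for the minimum, and $p^*$ for the unique ME prices.

Let $g_{ij}=\log(v_{ij}/p_j)$. We call $g_{ij}-g_{il}$ the *advantage* of item $j$ over item $l$ for buyer $i$. The KL divergence is $\mathrm{KL}(a,b)=\sum_jd(a_j,b_j)$, where
$$d(a,b)=a\log\frac ab-a+b=(a-b)^2\int_0^1\frac{(1-t)\,dt}{b+t(a-b)}. \tag{1}$$
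Finally, $\mathrm{Tower}(0)=1$ and $\mathrm{Tower}(N+1)=2^{\mathrm{Tower}(N)}$.

## 2 Related Work

Proportional response was analyzed for Fisher markets by Zhang (2011). Birnbaum, Devanur, and Xiao (2011) identified it with mirror descent on $\Phi$. The fixed-stepsize rate of BCPR rests on the analysis of randomized Bregman coordinate descent by Gao et al. (2020). Kolumbus, Levy, and Nisan (2023) proved convergence of prices under adversarial schedules, both for unit-stepsize proportional response and for best responses with respect to $\Phi$. They left rates open. Li, Riofrio, and Cevher (2018) proved convergence of mirror descent with a single Armijo line search.

Slow convergence caused by the long memory of multiplicative updates is a known phenomenon (Cai et al. 2024). The closest lower bounds are for potential games. Panageas et al. (2023) proved an exponential bound for fictitious play. Anagnostides et al. (2026) proved an exponential bound for multiplicative weights and a doubly exponential one for fictitious play. We borrow their plan of a sequence of stages in which the time spent in earlier stages suppresses the action needed next. A similar plan appears in Li et al. (2021) for policy gradient methods. The objectives in these constructions are nonconvex. Ours is convex, and its fixed-stepsize dynamics have a polynomial rate, so the delay has to be produced by the line search itself.

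## 3 Block Coordinate Proportional Response with Line Search

BCPR-LS has a growth factor $\rho_+>1$, a shrinking factor $\rho_-\in(0,1)$, and a conservative factor $\delta\in[0,1)$. The standard line search has $\delta=0$. Put $\lambda=1-\delta$. We let $\alpha_i$ denote the exponent that buyer $i$ actually uses, which is $\lambda$ times the number stored in the original statement of the algorithm.

> **Algorithm 1: BCPR-LS** (Nan, Gao, and Kroer 2023)
>
> **Input:** bids $b^0$ and stepsizes $\alpha_i=\alpha^0>0$.
>
> For $k=1,2,\dots$:
> 1. Draw a buyer $i$ uniformly at random.
> 2. Compute $b^+_{ij}\propto b_{ij}(v_{ij}/p_j)^{\alpha_i}$ with $\sum_jb^+_{ij}=B_i$, and set $p^+=p+b_i^+-b_i$.
> 3. If $\alpha_i\,\mathrm{KL}(p^+,p)>\lambda\,\mathrm{KL}(b_i^+,b_i)$, *reject*: set $\alpha_i\gets\rho_-\alpha_i$ and return to step 2.
> 4. Otherwise *accept*: set $b_i\gets b_i^+$ and $\alpha_i\gets\rho_+\alpha_i$.

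We write $b^k$ for the bids after iteration $k$. An iteration in which $i$ is drawn is a *turn* of $i$, and its stepsize is the accepted one. A turn with stepsize $\alpha$ satisfies
$$\log\frac{b^+_{ij}}{b^+_{il}}=\log\frac{b_{ij}}{b_{il}}+\alpha(g_{ij}-g_{il}). \tag{2}$$
For any feasible $b'$ with prices $p'$, direct expansion gives
$$\Phi(b')-\Phi(b)=\mathrm{KL}(p',p)-\sum_i\langle g_i,b_i'-b_i\rangle. \tag{3}$$
By (2), $\alpha\langle g_i,b_i^+-b_i\rangle=\mathrm{KL}(b_i^+,b_i)+\mathrm{KL}(b_i,b_i^+)$. Hence every turn satisfies
$$\Phi(b)-\Phi(b^+)\ge\frac{\delta}{\lambda}\mathrm{KL}(p^+,p)+\frac1\alpha\mathrm{KL}(b_i,b_i^+)\ge0. \tag{4}$$
Since $b_{ij}\le p_j$, formula (1) gives $\mathrm{KL}(p^+,p)\le\mathrm{KL}(b_i^+,b_i)$. Thus a trial with $\alpha\le\lambda$ is accepted, and all stepsizes are at least $\underline\alpha=\min\{\alpha^0,\lambda\rho_-\}$.

**Convergence analysis.** The stepsizes have no upper bound, but the conservative method still reaches equilibrium.

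**Theorem 1.** *If $\delta>0$, then in every linear Fisher market, almost surely, $p^k\to p^*$ and $\Phi(b^k)\to\Phi^*$.*

The proof is in Appendix A. It gives no rate, and the next section explains why.

## 4 A Tower Lower Bound for BCPR-LS

**Theorem 2.** *Fix $\rho_+>1$, $\rho_-\in(0,1)$, $\delta\in[0,1)$ and $\alpha^0>0$. There is a constant $A$ such that, for all large $N$, some linear Fisher market with $4N+6$ buyers and $2N+6$ items, together with some initial bids $b^0$, has the following properties.*

1. *Budgets and values are rationals in $[0,2]$ with $O(N\log N)$ bits. If $v_{ij}>0$, then $v_{ij}\ge1/A$ and $b^0_{ij}\ge\exp(-N^A)$.*
2. *With probability at least $1-1/N$, the iterates of Algorithm 1 satisfy*
$$\Phi(b^k)-\Phi^*\ge N^{-AN}\qquad\text{for all }k\le\mathrm{Tower}(N).$$

For comparison, BCPR with unit stepsize has expected gap at most $\frac{n}{n+k}\big(\Phi(b^0)-\Phi^*+\mathrm{KL}(b^*,b^0)\big)$ (Nan, Gao, and Kroer 2023, Theorem 2). By property 1, the quantity in parentheses is polynomial in $N$. So from the same start, BCPR reaches the same accuracy within $N^{O(N)}$ iterations. For BCPR-LS, no tower of fixed height in $n$, $m$, $1/\epsilon$, $\mathrm{KL}(b^*,b^0)$ and the encoding length of the market bounds the time to reach gap $\epsilon$.

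**The market.** Let $K=N^\kappa$, $D_0=N^{\kappa'}$ and $w_s=K^{-3(s+1)}$. The positive integers $\kappa,\kappa'$ and a rational $\nu\in(0,1)$ are constants chosen in Appendix B. The items are
$$X_{-1},X_0,\dots,X_N,\qquad Y_0,\dots,Y_N,\qquad P,\ J,\ P'.$$
Each item $X_s$ or $Y_s$ has an *anchor*, a buyer with budget $1$ who values only that item. The other buyers are listed below. Values not shown are zero.

| Buyer | Budget | Values |
|---|---|---|
| mover $M_s$, $0\le s\le N$ | $w_s$ | $1$ for $X_s$; $\ 1-w_s/2$ for $Y_s$; $\ 1+Kw_s$ for $X_{s-1}$ |
| guard $G_s$, $1\le s\le N$ | $w_s$ | $1$ for $Y_s$; $\ 1+w_{s-1}/4$ for $X_{s-1}$ |
| background buyer $S$ | $2$ | $1$ for $P$; $\ 2$ for $J$; $\ \nu$ for every $Y_s$ |
| background buyer $S'$ | $2$ | $1$ for $P'$; $\ 2$ for $J$ |

We call $X_s$ the *home* of $M_s$, $Y_s$ her *decoy*, and $X_{s-1}$ her *target*. Her bids on them are $x_s,y_s,z_s$. The home of $G_s$ is $Y_s$. The bids of $G_s$ and $S$ on $Y_s$ are $h_s$ and $q_s$. The initial bids are as follows.

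- For $s\ge1$, both $M_s$ and $G_s$ bid $K^{-20}w_s$ on each valued item away from home, and the rest at home.
- $M_0$ bids $y_0=w_0/4$ and $z_0=4^{-D_0}w_0/2$, and the rest at home.
- $S$ bids $1+1/N$ on $J$, $w_N^2$ on each $Y_s$, and the rest on $P$.
- $S'$ bids $1-1/N$ on $J$ and the rest on $P'$.

Stage $s$ *fires* at the first iteration $\sigma_s$ after which $z_s\ge K^{-10}w_s$. We set $\sigma_s=\infty$ if this never happens. Theorem 2 follows from two lemmas, proved in Appendix B for all large $N$.

**Lemma 1.** *For $k<\sigma_s$, the bids $b^k$ satisfy $y_s\le1.1x_s$ and $x_s\ge0.4w_s$.*

**Lemma 2.** *With probability at least $1-1/N$, we have $\sigma_0\ge N^6$ and $\sigma_s\ge\exp(\sqrt{\sigma_{s-1}})$ for $1\le s\le N$.*

## 5 Economic Interpretation of the Slowdown

Informally, each mover goes through four phases.

- **Staying at home.** While $M_{s-1}$ is at home, the target of $M_s$ is expensive, and the guard keeps the decoy expensive. Buyer $M_s$ hardly moves any money, so all her trials are accepted and her stepsize grows geometrically. By time $T$, the *logarithm* of $1/z_s$ is exponential in $T/n$.
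- **Moving to the decoy.** When $M_{s-1}$ leaves, the target becomes the best item for $M_s$. The guard leaves the decoy, which becomes her second best item. Her decoy bid was suppressed much less than her target bid, so it recovers first.
- **Waiting.** She now splits her money between home and decoy. Her moves affect prices, so the line search cuts her stepsize back. With these small steps she needs a very long time to undo the suppression of her target bid.
- **Leaving.** Once that bid recovers, she leaves home and releases the next stage. The next mover has been enlarging her stepsize all along.

The background buyers keep the waiting phase from ending early. If a mover balanced home and decoy exactly, her stepsize could grow again. The bid $q_s$ prevents this, because each turn of $S$ disturbs the price of the decoy by far more than $\sqrt{z_s}$. In the same way, $S'$ keeps $S$ out of balance, so that $q_s$ does not vanish too quickly.

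## 6 BCPR-LS with Best-Response Steps

The slowdown occurs because a multiplicative step of moderate size cannot revive a tiny bid. An exact minimization of $\Phi$ over one buyer's bids can. By the optimality conditions, this *best response* is
$$b_{ij}^+=\max\{0,\ \beta v_{ij}-(p_j-b_{ij})\},$$
where $\beta>0$ is set so that the budget is spent. It is the update studied by Kolumbus, Levy, and Nisan (2023), and sorting computes it in $O(m\log m)$ time.

**Theorem 3.** *Modify Algorithm 1 so that in each iteration, independently with probability $\theta\in(0,1]$, the drawn buyer plays her best response instead. Let $Q=\min\{\sum_iB_i,\ m\max_iB_i\}$ and $e_k=\mathbf E[\Phi(b^k)]-\Phi^*$. Then $e_k\le\epsilon$ whenever*
$$k\ge2+\frac n\theta\left(2\max\Big\{0,\log\frac{e_0}{4Q}\Big\}+\frac{8Q}\epsilon\right).$$

For budgets $1/n$ and constant $\theta$, this is $O\big(n\log(2+ne_0)+\min\{n,m\}/\epsilon\big)$ iterations. The coefficient of $1/\epsilon$ depends on neither the values nor the start. In the fixed-stepsize bound, that coefficient is $n\big(e_0+\mathrm{KL}(b^*,b^0)\big)$.

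The proof, in Appendix C, follows the block-coordinate Frank–Wolfe argument of Lacoste-Julien et al. (2013). Since $\Phi$ has unbounded curvature, it uses the term $\mathrm{KL}(p^*,p)$ in (3) to absorb the cost of bidding on underpriced items.

## 7 Conclusion and Future Work

Letting each buyer tune her own stepsize can turn a polynomial convergence guarantee into a non-elementary one, even though every step descends a convex function. Occasional best responses prevent this.

Our lower bound assumes exact arithmetic and uses unequal budgets and nonuniform initial bids. It also relies on the absence of a stepsize cap, so it does not cover the capped adaptive rule A-BCPR of Nan, Gao, and Kroer. We do not know whether the tower persists with equal budgets and uniform bids, whether its height is optimal, or whether Theorem 1 holds for $\delta=0$.

## References

Anagnostides, I.; Panageas, I.; Patris, N.; and Sandholm, T. 2026. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

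Birnbaum, B.; Devanur, N. R.; and Xiao, L. 2011. Distributed algorithms via gradient descent for Fisher markets. In *EC*.

Cai, Y.; Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; Luo, H.; and Zheng, W. 2024. Fast last-iterate convergence of learning in games requires forgetful algorithms. In *NeurIPS*.

Gao, T.; Lu, S.; Liu, J.; and Chu, C. 2020. Randomized Bregman coordinate descent methods for non-Lipschitz optimization. arXiv:2001.05202.

Kolumbus, Y.; Levy, M.; and Nisan, N. 2023. Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling. In *NeurIPS*. arXiv:2307.04108.

Lacoste-Julien, S.; Jaggi, M.; Schmidt, M.; and Pletscher, P. 2013. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*.

Li, G.; Wei, Y.; Chi, Y.; Gu, Y.; and Chen, Y. 2021. Softmax policy gradient methods can take exponential time to converge. In *COLT*.

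Li, Y.-H.; Riofrio, C. A.; and Cevher, V. 2018. A general convergence result for mirror descent with Armijo line search. arXiv:1805.12232.

Nan, T.; Gao, Y.; and Kroer, C. 2023. Fast and interpretable dynamics for Fisher markets via block-coordinate updates. In *AAAI*. arXiv:2303.00506.

Panageas, I.; Patris, N.; Skoulakis, S.; and Cevher, V. 2023. Exponential lower bounds for fictitious play in potential games. In *NeurIPS*.

Shmyrev, V. I. 2009. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics* 3(4).

Zhang, L. 2011. Proportional response dynamics in the Fisher market. *Theoretical Computer Science* 412(24).

## A Convergence of BCPR-LS

### A.1 Proof of Theorem 1

Let $b_i(\alpha)$ be the trial bids of buyer $i$ with stepsize $\alpha$, and let $\pi=b_i/B_i$. Then
$$\frac1\alpha\mathrm{KL}(b_i,b_i(\alpha))=B_i\Big(\frac1\alpha\log\sum_j\pi_je^{\alpha g_{ij}}-\sum_j\pi_jg_{ij}\Big),$$
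which is nondecreasing in $\alpha$ by the power mean inequality. By (4), the conditional expected decrease of $\Phi$ from $b^k$ is therefore at least $\frac1{n\underline\alpha}\sum_i\mathrm{KL}(b_i^k,b_i^k(\underline\alpha))$. Since $\Phi$ is bounded, these quantities are almost surely summable. Hence $b_i^k(\underline\alpha)-b_i^k\to0$ for every $i$. Almost surely, every buyer also has infinitely many turns.

Let $\bar b$ be a limit point of the bids, with prices $\bar p$. By (2), $v_{ij}/\bar p_j$ is constant on the support of each $\bar b_i$. So $\bar b$ minimizes $\Phi$ among feasible bids supported within its support. As $\sum_jp_j\log p_j$ is strictly convex, this support determines $\bar p$. Thus $(p^k)$ has finitely many limit points. Since $\delta>0$, (4) gives $p^{k+1}-p^k\to0$. Therefore $p^k$ converges to some $\bar p$.

Fix $i$, and let $j$ maximize $v_{ij}/\bar p_j\in(0,\infty]$ over her valued items. If item $l$ has a smaller ratio, then (2) and $\alpha\ge\underline\alpha$ give $b^k_{il}/b^k_{ij}\to0$, so $b^k_{il}\to0$. The maximum is finite, since otherwise her whole budget would go to items whose prices tend to zero. Hence all limit prices are positive, and at every limit point each buyer spends only on her best items. Every limit point is thus an ME, which proves both claims. ∎

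## B A Tower Lower Bound for BCPR-LS

Write $\rho=\rho_+$. Constants depend only on $\rho,\rho_-,\delta,\alpha^0$. Asymptotic notation refers to $N\to\infty$, uniformly over stages and iterations. We use these consequences of (1):
$$\frac{(a-b)^2}{2\max\{a,b\}}\le d(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}},\qquad d(a,b)\le\frac{(a-b)^2}b,\qquad d(a,b)\le b\ \text{ if }a\le b.$$
The change of a bid in a trial or a turn is denoted by $\Delta$. Fix $\nu$ with $3\nu^{\underline\alpha}\le16^{-4}$. Let $C_0=2+1/(\rho-1)$, and fix an integer $\ell$ with $\rho^{\ell-1}\ge10C_0$.

### B.1 Properties of the random schedule

The *group* of $M_s$ consists of $M_s,G_s,M_{s+1},G_{s+1}$ and $S$, omitting buyers that do not exist. Only these buyers can change the prices of $X_s$ and $Y_s$. The group of $S$ is $\{S,S'\}$.

A *probe* of $M_s$ is an occurrence of $M_s,S,M_s$ as three consecutive draws from her group, ignoring all other draws. A probe of $S$ is such an occurrence of $S,S',S$.

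Let $\tau_0=0$. For $s\ge1$, wait after $\sigma_{s-1}$ for one turn of $M_{s-1}$ and then for $\ell$ turns of $G_s$. Let $\tau_s$ be the iteration of the last of these turns. The *entry time* of stage $s$ is the first $k\ge\tau_s$ at which $y_s>w_s/8$. All these times are stopping times.

For a constant $C$ and $r=\lceil C\log N\rceil$, consider the following events.

- **(E1)** For all $k\ge N^6$, every buyer has at least $k/(2n)$ turns in the first $k$ iterations.
- **(E2)** For all $k\ge0$ and every group, the first $\lceil C\log(N+k)\rceil$ draws from the group after iteration $k$ contain a probe.
- **(E3)** For all $s\ge1$ with $\sigma_{s-1}<\infty$, buyer $M_s$ has at most $r$ turns in $(\sigma_{s-1},\tau_s]$.
- **(E4)** For every stage with a finite entry time, the first $r$ draws from the mover's group after that time contain a probe.

By Chernoff's bound, (E1) fails with probability at most $n\sum_{k\ge N^6}e^{-k/(8n)}$. After any stopping time, disjoint triples of draws from a group are probes independently, each with probability at least $5^{-3}$. Likewise, disjoint blocks of $\ell+1$ draws from $\{M_{s-1},G_s,M_s\}$ equal $M_{s-1},G_s,\dots,G_s$ independently with probability $3^{-\ell-1}$.

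Choose $C$ so that each instance of (E2) fails with probability at most $(N+k)^{-5}$, and each instance of (E3) or (E4) with probability at most $N^{-3}$. By a union bound, all four events hold with probability at least $1-1/N$. We assume them from now on. Choose $\kappa$ so that $K\ge\rho^{2r}$.

### B.2 The background buyers

**Lemma 3.** *Under any schedule, each turn of $S$ at least halves every $q_s$. Under (E2), there is a constant $C_1$ such that $q_s\ge\exp(-(N+k)^{C_1})$ after $k$ iterations.*

*Proof.* Let $1+\xi$ and $1-\zeta$ be the bids of $S$ and $S'$ on $J$, and let $q=\sum_sq_s$. We show by induction that
$$0<\xi,\zeta\le1/N,\qquad 1/4\le\xi/\zeta\le4,\qquad q\le\xi^4. \tag{5}$$
This holds initially.

Consider a turn of $S$ with stepsize $\alpha$. The prices of $P$ and $J$ are $1-\xi-q$ and $2+\xi-\zeta$. So the advantage of $J$ over $P$ is
$$a=(\zeta-3\xi)/2+O(\xi^2).$$
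The advantage of $Y_s$ over $P$ lies in $[\log\nu-1,\log\nu]$. Her bid on $P$ at most triples, so (2) gives $q_s^+\le3\nu^{\underline\alpha}q_s\le16^{-4}q_s$. In particular, the items $Y_s$ contribute at most $q$ to $\mathrm{KL}(b_S^+,b_S)$.

We claim that $\alpha>1.34$ forces $\Delta_J,\Delta_P=O(\xi^2)$. If $\alpha\ge32$, acceptance gives
$$\frac\alpha8(\Delta_J^2+\Delta_P^2)\le2(\Delta_J^2+\Delta_P^2)+q,$$
and the claim follows from $q\le\xi^4$. If $\alpha<32$, then (2) gives
$$\Delta_J=\alpha a/2+O(\xi^2),\qquad\Delta_P=-\Delta_J+O(q). \tag{6}$$
Acceptance now gives
$$\alpha(1-O(\xi))\Big(\frac{\Delta_J^2}4+\frac{\Delta_P^2}2\Big)\le(1+O(\xi))\frac{\Delta_J^2+\Delta_P^2}2+q.$$
Hence $(3\alpha/4-1-O(\xi))\Delta_J^2\le O(q)$, which proves the claim.

Let $R=\xi/\zeta$. There are two kinds of turn.

- If $\alpha>1.34$, the claim and (2) give $a=O(\xi^2)$. So $R=1/3+o(1)$ both before and after the turn.
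- If $\alpha\le1.34$, then (6) gives $R^+=R+t(1/3-R)+o(1)$, where $t=3\alpha/4\in[3\underline\alpha/4,\,1.005]$.

In both cases $1/4\le R^+\le\max\{R,1\}$. Thus $\xi/16\le\zeta/4\le\xi^+\le\max\{\xi,\zeta\}$, and (5) persists.

For $S'$, the advantage of $P'$ over $J$ is $(\xi-3\zeta)/2+O(\zeta^2)$. The same computation applies with $\xi$ and $\zeta$ exchanged and no bids on the $Y_s$. This proves (5) and the first assertion.

Now consider a probe $S,S',S$ whose first turn has stepsize above $1.34$. After it, $\zeta/\xi=3+o(1)$. The turn of $S'$ is therefore of the second kind, and it lowers $\zeta/\xi$ by at least $2\underline\alpha-o(1)$. Then $R$ is bounded away from $1/3$, so the last turn has stepsize at most $1.34$.

Every probe thus contains a turn of $S$ with stepsize at most $1.34$. A stepsize grows by a factor of at most $\rho$ per turn. By (E2), her stepsizes up to iteration $k$ are at most $(N+k)^{O(1)}$. Each turn lowers $\log(q_s/b_{S,P})$ by $O(\alpha)$, and initially $q_s\ge e^{-N^2}$. The second assertion follows. ∎

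### B.3 Basic estimates for a stage

Fix a stage $s$ and drop its index from $w,x,y,z,h$. Put $W=K^3w$ and $x'=x_{s-1}$, with $x'=h=0$ when $s=0$.

For the mover, let $u$ and $u_T$ be the advantages of the decoy and the target over home. For the guard, let $u_G$ be the advantage of $X_{s-1}$ over $Y_s$. The prices of $X_s$, $Y_s$ and $X_{s-1}$ are
$$1+x+O(w/K^3),\qquad1+y+h+O(w^2),\qquad1+x'+O(w).$$
All three lie in $[1,1+o(1)]$. Taking logarithms gives
$$u=x-y-h-\frac w2+o(w),\qquad u_T=(1+o(1))Kw-(1+o(1))x',\qquad u_G=\frac W4-x'+o(W). \tag{7}$$
In particular,
$$\begin{aligned}
&|u|\le3w,\quad-2W\le u_T\le2Kw,\quad|u_G|\le W&&\text{always},\\
&u_T\le-W/4,\quad u_G\le-W/8&&\text{if }x'\ge0.4W,\\
&u_T\ge0.9Kw,\quad u_G\ge W/5&&\text{if }x'\le w.
\end{aligned}\tag{8}$$

**Lemma 4.** *The following hold for the mover and the guard of stage $s$.*

*(a) Every trial with $\alpha\le\lambda/w$ is accepted. From iteration $N^6$ on, their stepsizes are at least $\lambda\rho_-/w$.*

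*(b) Let $s\ge1$. Suppose that in each of a buyer's first $\mu$ turns, home has advantage at least $w/4$ over her other valued items. Then none of these turns has a rejection.*

*(c) Let $H=\max\{0,\log(h/(w-h))\}$. A rejected trial of the guard has $\alpha>\lambda(1+H)/(7w)$.*

*Proof.* The relevant prices are at least $1$, so $\mathrm{KL}(p^+,p)\le\|\Delta\|_2^2/2$.

(a) Bids are at most $w$, so $\mathrm{KL}(b_i^+,b_i)\ge\|\Delta\|_2^2/(2w)$. This gives the first statement. The stepsize in her $l$-th turn is therefore at least $\min\{\alpha^0\rho^{l-1},\lambda\rho_-/w\}$. The second statement follows from (E1) and $\log(1/w)=O(N\log N)$.

(b) Let $\omega$ be the ratio of her money away from home to her money at home. Let $V$ be the sum of $\Delta_j^2$ over her at most two items away from home. Bids on those items are at most $w\omega$ before and after the trial. Hence $\mathrm{KL}(b_i^+,b_i)\ge V/(2w\omega)$, while $\mathrm{KL}(p^+,p)\le3V/2$. So the trial is accepted if $3\alpha w\omega\le\lambda$.

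This holds in her first turn, where $\omega\le3K^{-20}$. At the first trial of a later turn, the preceding stepsize was $\alpha/\rho$. Thus $\omega\le3K^{-20}e^{-w\alpha/(4\rho)}$, and $\alpha w\omega=O(K^{-20})$.

(c) The guard's bid on $X_{s-1}$ is at most $we^{-H}$. If it changes by $\Delta$, then $\mathrm{KL}(p^+,p)\le\Delta^2$. On the other hand, (1) gives
$$\mathrm{KL}(b_i^+,b_i)\ge\frac{\Delta^2}w\int_0^1\frac{1-t}{e^{-H}+t}\,dt\ge\frac{\Delta^2}w\max\{2\log2-1,\ H-1\}\ge\frac{(1+H)\Delta^2}{7w}.$$
The claim follows. ∎

### B.4 Proof of Lemma 1

Initially $y\le1.1x$. Consider a turn of the mover before $\sigma_s$, so that $z,z^+<K^{-10}w$. If $u\le0$, then $y/x$ does not increase.

Suppose $u>0$. We have $\Delta_x=-\Delta_y+o(w)$. By (3), (4) and (8),
$$\Delta_y^2-o(w^2)\le\mathrm{KL}(p^+,p)\le u\Delta_y+u_T\Delta_z\le u\Delta_y+2K^{-7}w^2.$$
Hence $\Delta_y\le u+o(w)$. By (7), $u\le w/2-2y+o(w)$, so $y^+\le w/2+o(w)$ and $y^+\le1.1x^+$. Finally, $x\ge(w-z)/2.1\ge0.4w$. ∎

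### B.5 The waiting phase

Enlarge $C_1$ so that $340k\rho^{\lceil C\log(N+k)\rceil+1}\le(N+k)^{C_1}$ for all $k\ge 0$. Set $c=1/(4C_1)$ and choose $\kappa'\ge\max\{3\kappa,6/c\}$. Then every $D\ge D_0$ satisfies $D\ge K^3$ and $D^c\ge N^6$.

We say that stage $s$ is *ready with depth* $D\ge D_0$ if $\tau_s<\sigma_s$ and the following hold.

- **(R1)** From time $\tau_s$ on, $x'\le w$ and $h\le w/100$.
- **(R2)** At time $\tau_s$, $\log(x/z)\ge D$. Moreover, $\log(x/y)$ and $w\alpha$ are at most $O(DK^{-5/2})$, where $\alpha$ is the mover's stored stepsize.

Stage $0$ is ready with depth $D_0$ by the choice of initial bids.

**Lemma 5.** *If stage $s$ is ready with depth $D$, then $\sigma_s>D^c$. If also $\sigma_s<\infty$, then $x\le w_{s+1}$ at all times from the mover's first turn after $\sigma_s$ onward.*

*Proof.* For the first assertion, it suffices to show that $\log(x/z)\ge D/2$ at all times in $[\tau_s,D^c]$. Suppose this first fails at iteration $k\le D^c$. Note that $(N+k)^{C_1}=O(D^{1/4})$.

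We examine the mover's turns strictly between $\tau_s$ and $k$. Before and after each of them, $z\le we^{-D/2}$ and Lemma 1 applies. By (7) and (R1),
$$u=w/2-2y-h+o(w),\qquad|u|\le w.$$
Call a turn *low* if it starts with $y\le w/8$, and *mixed* otherwise. In a low turn $u\ge w/5$.

*Step 1: a mixed turn with a large stepsize barely moves.* Consider a mixed turn with $\alpha>64/w$. By (2) and (8), $\log(z^+/z)\le2Kw\alpha+1$. Hence
$$d(z^+,z)\le we^{-D/2}(2+2Kw\alpha)\le3Kw^2\alpha e^{-D/2}.$$
Since $x,y\ge w/8$, acceptance gives
$$\frac\alpha4(\Delta_x^2+\Delta_y^2)\le\frac8w(\Delta_x^2+\Delta_y^2)+3Kw^2\alpha e^{-D/2}.$$
Thus $\Delta_x^2+\Delta_y^2\le24Kw^2e^{-D/2}\le\eta^2w^2$, where $\eta=e^{-D/5}$. By (2), $\alpha u=O(\eta)$. So $u=O(\eta w)$ both before and after the turn. We call such a turn *idle*.

*Step 2: after entry, every turn with $\alpha>340/w$ is idle.* By Step 1 and $|u|\le w$, a mixed turn changes $\log(y/x)$ by at most $64$. It starts with $\log(y/x)\ge-\log8$. A low turn increases $\log(y/x)$. From the entry time on, we therefore have $-67\le\log(y/x)\le0.1$. A low turn then has $\alpha w/5\le68$, which proves the claim.

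*Step 3: every probe after entry contains a turn of the mover with $\alpha\le340/w$.* Otherwise both of her turns in the probe are idle. Between them, only the turn of $S$ changes $u$. By Lemma 3, that turn raises $u$ by at least
$$q_s/4\ge\exp(-O(D^{1/4})).$$
This contradicts $u=O(\eta w)$ after the first turn and before the second.

*Step 4: the sum of the stepsizes is small.* Split the turns into three consecutive, possibly empty, parts.

1. The turns up to the entry time are low. Each raises $\log(y/x)$ by at least $\alpha w/5$, and this quantity never exceeds $0.1$. By (R2), their stepsizes sum to $O(DK^{-5/2}/w)$.
2. Next come the turns up to the first one with $\alpha\le340/w$. By (E4) and Step 3, there are at most $r$ of them. By (R2) and the first part, their stepsizes sum to $O(\rho^rDK^{-5/2}/w)=O(DK^{-2}/w)$.
3. By (E2) and Step 3, each remaining turn has $\alpha\le(340/w)\rho^{\lceil C\log(N+k)\rceil+1}$. These stepsizes sum to $O(D^{1/4}/w)$.

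The stepsize at iteration $k$ is at most $\rho$ times the preceding one, or at most the stepsize stored at $\tau_s$. So it obeys the same total bound. Since $u_T\le2Kw$, the decrease of $\log(x/z)$ over $(\tau_s,k]$ is at most
$$O(D/K+KD^{1/4})=o(D).$$
This contradicts the choice of $k$ and proves the first assertion.

For the second assertion, note that after $\sigma_s$ the target has advantage at least $Kw/2$ over both other items, by (R1) and (8). Since $\sigma_s>N^6$, Lemma 4(a) shows that each later turn multiplies $(x+y)/z$ by at most $e^{-\lambda\rho_-K/2}$. This ratio is at most $K^{10}$ at time $\sigma_s$. From the next turn on, it is at most $K^{-3}$, and so $x\le w_{s+1}$. ∎

### B.6 Passing to the next stage

**Lemma 6.** *If stage $s-1$ is ready and $\sigma_{s-1}<\infty$, then stage $s$ is ready with a depth $D$ such that $D^c\ge\exp(\sqrt{\sigma_{s-1}})$.*

*Proof.* Write $\sigma=\sigma_{s-1}$. By Lemma 5, $\sigma>N^6$.

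Before $\sigma$, Lemma 1 gives $x'\ge0.4W$. By (8), the guard's home has advantage at least $W/8$, so $h\ge0.99w$. By (7) and (8), it follows that $u\le-w/4$ and $u_T\le-W/4$. Thus stage $s$ does not fire up to iteration $\sigma$. By Lemma 4(b), neither the mover nor the guard has a rejection in this period.

*The mover.* Let $\mu$ be her number of turns up to $\sigma$. Their stepsizes are $\alpha^0,\alpha^0\rho,\dots,\alpha^0\rho^{\mu-1}$. At time $\sigma$ we therefore have $\log(x/z)\ge2D$, where
$$D=W\alpha^0\rho^{\mu-1}/8.$$
By (E1), $\mu\ge\sigma/(2n)\ge\sigma^{5/6}/10$. Since $\log(1/W)=O(N\log N)$, we get $D\ge D_0$ and $c\log D\ge\sqrt\sigma$.

By (E3), the sum of her stepsizes up to $\tau_s$ is
$$O(\rho^{\mu+r})=O(DK^{-5/2}/w),$$
and the same bound holds for her stored stepsize at $\tau_s$. As $u_T\le2Kw$, the quantity $\log(x/z)$ loses only $o(D)$ during $(\sigma,\tau_s]$. So it stays above $D$, and $\tau_s<\sigma_s$. As $|u|\le3w$, at time $\tau_s$ we have
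$$\log(x/y)\le20\log K+O(DK^{-5/2})=O(DK^{-5/2}).$$
This proves (R2).

*The guard.* Let $\alpha$ be her stored stepsize, and let $H$ be as in Lemma 4(c). From time $\sigma$ on, Lemma 4(a) gives $W\alpha\ge\lambda\rho_-K^3$. We claim that from time $\sigma$ on,
$$H\le C_0W\alpha. \tag{9}$$
At time $\sigma$ we have $H\le20\log K+W\alpha/(\rho-1)$, so (9) holds.

A turn without a rejection gives $H^+\le(C_0+1)W\alpha\le C_0W\rho\alpha$. In a turn with a rejection, let $\alpha'$ be the accepted stepsize. Lemma 4(c), applied to the trial $\alpha'/\rho_-$, gives
$$1+H=O(w\alpha')=o(W\alpha'). \tag{10}$$
So $H^+\le2W\alpha'\le C_0W\rho\alpha'$. This proves (9).

By Lemma 5, $x'\le w$ from the first turn of $M_{s-1}$ after $\sigma$ onward. From then on $u_G\ge W/5$, so $h$ and $H$ never increase. Any turn whose stepsize $\alpha'$ satisfies $W\alpha'/5\ge H+5$ then leaves $h\le e^{-5}w\le w/100$.

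One of the guard's next $\ell$ turns has this property. If one of them has a rejection, it has the property by (10). If none does, the last one has it by (9) and $\rho^{\ell-1}\ge10C_0$. This proves (R1). ∎

### B.7 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Stage $0$ is ready, so Lemma 5 gives $\sigma_0>D_0^c\ge N^6$. As long as $\sigma_{s-1}$ is finite, Lemmas 6 and 5 show inductively that stage $s$ is ready and that $\sigma_s\ge\exp(\sqrt{\sigma_{s-1}})$. If $\sigma_{s-1}=\infty$, then $x'\ge0.4W$ forever by Lemma 1. In that case $z/x$ never increases, so $\sigma_s=\infty$. ∎

*Proof of Theorem 2.* The size of the market and property 1 follow from the construction.

Assume the event in Lemma 2, and put $t_s=\sqrt{\sigma_s}/4$. Then $t_0\ge2$ and $t_s\ge e^{2t_{s-1}}/4\ge2^{t_{s-1}}$. Hence $\sigma_N>\mathrm{Tower}(N)$.

Let $k<\sigma_N$. By Lemma 1, $x_N\ge0.4w_N\ge w_{N+1}$ in $b^k$. Take the least $s$ with $x_s\ge w_{s+1}$. For this stage $x'\le w_s$, so $u_T\ge0.9Kw_s$ by (8). Move an amount $w_{s+1}$ of the money of $M_s$ from her home to her target. By (3), this lowers $\Phi$ by at least
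$$0.9Kw_sw_{s+1}-w_{s+1}^2\ge w_{N+1}^2=N^{-6\kappa(N+2)}.$$
Thus $\Phi(b^k)-\Phi^*\ge N^{-AN}$ for a suitable constant $A$. ∎

## C BCPR-LS with Best-Response Steps

### C.1 Proof of Theorem 3

Prices remain positive. A line search step preserves the support of the buyer's bids, and a best response leaves each valued item with price at least $\beta v_{ij}$. Neither kind of step increases $\Phi$.

Fix $b$ and $\gamma\in[0,1]$, and let $\bar B=\max_iB_i$. Let $R_i$ be the decrease of $\Phi$ under the best response of buyer $i$. It is at least the decrease from replacing $b_i$ by $b_i+\gamma(b_i^*-b_i)$. Applying (3) to these moves and to $b^*$ gives
$$\sum_iR_i\ge\gamma\big(\Phi(b)-\Phi^*+\mathrm{KL}(p^*,p)\big)-\sum_{i,j}d\big(p_j+\gamma(b^*_{ij}-b_{ij}),\,p_j\big). \tag{11}$$

Fix an item $j$ in the last sum. The terms with $b^*_{ij}\le b_{ij}$ total at most
$$\gamma^2\sum_ib_{ij}^2/p_j\le\gamma^2\min\{p_j,\bar B\}.$$
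For the other terms, we use $d(p+a,p)\le a\log(1+a/p)$ for $a\ge0$. They total at most $\gamma p_j^*L$, where $L=\log\big(1+\gamma\min\{p_j^*,\bar B\}/p_j\big)$. The inequality $d(p_j^*,p_je^L)\ge0$ reads
$$p_j^*L\le d(p_j^*,p_j)+p_j(e^L-1)=d(p_j^*,p_j)+\gamma\min\{p_j^*,\bar B\}.$$

Summing over $j$, the last sum in (11) is at most $\gamma\,\mathrm{KL}(p^*,p)+2\gamma^2Q$. Taking expectations yields
$$e_{k+1}\le e_k-\frac\theta n\big(\gamma e_k-2\gamma^2Q\big)\qquad\text{for every }\gamma\in[0,1].$$
While $e_k>4Q$, take $\gamma=1$ to get $e_{k+1}\le(1-\theta/(2n))e_k$. Afterwards, take $\gamma=e_k/(4Q)$ to get $e_{k+1}\le e_k-\theta e_k^2/(8nQ)$. Then $1/e_k$ grows by at least $\theta/(8nQ)$ per iteration. Adding the lengths of the two phases proves the theorem. ∎
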